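\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\DD}{D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\df}{def}
\newcommand{\E}{\mathbb E}
\newcommand{\iX}{\mathcal X}
\newcommand{\iZ}{\mathcal Z}
\newcommand{\iT}{\mathcal T}
\newcommand{\vP}{\mathbf P}
\newcommand{\vX}{\mathbf X}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\im}{\mathrm i}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Error Exponent of Asynchronous Multiple Access\\ Near the Sum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless multiple access channel is used by any number of frame-asynchronous senders, each with one codebook, and the decoding delay is unrestricted. Under nondegeneracy assumptions, the optimal error exponent near an interior point of the sum capacity face is shown to be of the order of the gap to capacity, unless all delays coincide. For three classes of channels, which include the binary adder channel and the XOR followed by a Z-channel, the constant of proportionality is determined as a function of the delays.
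\end{abstract}

\section{Introduction}

In a frame-asynchronous multiple access channel (MAC) the senders use block codes of a common length $n$ whose boundaries need not coincide. Csisz\'ar, Farkas and K\'oi \cite{CFK} derived achievable error exponents for two senders. By evaluating them for an XOR followed by a Z-channel, they showed that a deliberate shift can be better than synchronism. Staggered blocks are also known to help in distributed coding and in random access \cite{YPN,SGB}.

Farkas \cite{Farkas} studied the shifted codes as trellis codes of memory one and compared their exponent with that of Forney \cite{Forney}. He left open the extension to more than two senders, which corresponds to longer memory. It is noted in \cite{CFK} that no upper bounds on the asynchronous reliability function were available, and we know of none obtained since. Thus neither the true size of the gain nor the best delays were known.

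This paper answers both questions to first order near the sum capacity. Let the rates tend to an interior point of the sum capacity face, with a gap $\delta$ in the sum rate such that $n\delta/\log n\to\infty$. Assume that the optimal inputs have positive information variance and positive output probabilities. For the three classes of channels in Definition \ref{DefRegular}, we prove that the least error probability per message is
\begin{equation}\label{EqIntro}
 \exp\{-(\Gamma+o(1))\,n\delta\},
\end{equation}
where $\Gamma>0$ unless all delays coincide. When the optimal input is unique, $\Gamma=2\Delta/V$. Here $V$ is the information variance, and $\Delta$ measures the distance of the delay vector from the synchronous ones, in a gauge given by the dominant face of the capacity region. The direct part holds also outside the three classes. So does a converse in which the conditional information variance, if positive, replaces $V$.

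Asynchronism therefore changes the order of the exponent. For the channel of \cite{CFK,Farkas}, synchronous codes have exponent $O(\delta^2)$ and need a gap of order at least $n^{-1/2}$, by the single user converses \cite{Strassen,AW}. Shifted codes have exponent of order $\delta$, and any gap much larger than $(\log n)/n$ suffices. The price is a decoding window of order $1/\delta$ blocks.

The constant has a simple explanation, familiar from trellis codes \cite{Viterbi,Forney}. Suppose all senders are decoded incorrectly during about $L$ blocks. At the two ends of this error pattern only some senders are in error, which gives the decoder an information margin $n\Delta$. The middle adds a margin $nL\delta$ and has variance $nLV$. The Gaussian exponent $(\Delta+L\delta)^2/(2LV)$ is least at $L=\Delta/\delta$, where it equals $2\Delta\delta/V$.

The main difficulty is the converse. Part of $V$ comes from chance correlation between codewords of different senders, and one must show that no choice of codebooks suppresses it. This difficulty is well known for synchronous MACs, where wringing \cite{Dueck,Ahlswede,Kosut} gives the order of the second-order term but in general not its coefficient. That coefficient was recently found, at fixed error probability, for a class of synchronous MACs and for adder channels \cite{SecondOrder}. We do not use that result, since we need lower bounds on much smaller probabilities. We correlate the senders by repeatedly conditioning on a single input letter, drawn with a bias that leaves the law of every individual message unchanged. Conditioning on letters goes back to wringing and to the pinning method \cite{Montanari,RT}, and the use of martingales of measures follows the localization schemes of \cite{CE}.

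Section \ref{SecResult} states the result. Sections \ref{SecDirect} and \ref{SecConverse} prove the direct part and the converse. Section \ref{SecEval} evaluates $\Gamma$ and finds optimal delays.

\section{Stating the Result}\label{SecResult}

\subsection{Notations, Definitions}

Logarithms are natural, and $[M]=\{1,\dots,M\}$. The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

A MAC with $M\ge2$ senders is a stochastic matrix $W:\iX\to\iZ$, where $\iX=\iX_1\times\dots\times\iX_M$ and all alphabets are finite. For a product distribution $P$ on $\iX$ and $S\subseteq[M]$ let
\[
 I_P(S)=\I(X_S\wedge Z|X_{S^c}).
\]
The sum capacity $C$ is the maximum of $I_P([M])$, and $\Pi$ is the set of product distributions attaining it. With $PW$ denoting the output distribution, put
\[
 V(P)=\Var\log\frac{W(Z|X)}{PW(Z)},\qquad
 V_0(P)=\E\Var\Big(\log\frac{W(Z|X)}{PW(Z)}\,\Big|\,X\Big).
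\]
Thus $V(P)-V_0(P)$ is the variance of $\DD(W(\cdot|X)\|PW)$. Throughout we assume
\begin{equation}\label{EqStanding}
 V(P)>0\quad\text{and}\quad \min_zPW(z)>0\qquad\text{for all }P\in\Pi.
\end{equation}

For a rate vector write $R(S)=\sum_{i\in S}R_i$. For a finitely supported distribution $\nu$ on $\Pi$, let $I_\nu(S)$ be the $\nu$-average of $I_P(S)$.

\begin{Def}\label{DefInterior}
A rate vector $R^*$ is an \emph{interior point} of the sum capacity face if $R^*([M])=C$ and, for some $\nu$, $R^*(S)<I_\nu(S)$ whenever $\emptyset\ne S\ne[M]$.
\end{Def}

Since $I_\nu(S)\le C$, the coordinates of an interior point are positive.

If $\Pi=\{P^*\}$, let $f_{i1},f_{i2},\dots$ be an orthonormal basis of the zero mean functions in $L^2(P_i^*)$, extended by $0$ outside the support of $P_i^*$. Put
\[
 w_{ia}=\sum_xP^*(x)f_{ia}(x_i)W(\cdot|x).
\]
These vectors are the derivatives of the output distribution with respect to the input distributions of the senders.

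\begin{Def}\label{DefRegular}
The channel is \emph{regular} if one of the following holds.
\begin{itemize}
\item[(a)] $V(P)=V_0(P)$ for all $P\in\Pi$.
\item[(b)] $\Pi=\{P^*\}$, the vectors $w_{ia}$ are linearly independent, and $P^*\times P^*$ is the only input of two channel uses, independent across the senders, with mutual information $2C$.
\item[(c)] $\Pi=\{P^*\}$, every $\iX_i$ is $\{0,1\}$, and $W(z|x)=W_0(z|x_1+\dots+x_M)$ for a matrix $W_0$ with linearly independent rows.
\end{itemize}
\end{Def}

\begin{Rem}
Condition (a) holds if cooperation of the senders does not increase the sum capacity, since then $\DD(W(\cdot|x)\|PW)=C$ on the support of each $P\in\Pi$.

If $\Pi=\{P^*\}$, an optimal two-letter input has marginals $P^*$ and independent outputs. Hence (b) holds if, in addition, the rows of $W$ are linearly independent. For two binary senders with a unique and positive $P^*$, linear independence of $w_1=w_{11}$ and $w_2=w_{21}$ is already enough. Indeed, if $k_i$ is the correlation of the two letters of sender $i$, independence of the outputs reads $k_1w_1w_1^{\mathsf T}+k_2w_2w_2^{\mathsf T}+k_1k_2ww^{\mathsf T}=0$ for a certain vector $w$. Comparing ranks gives $k_1k_2=0$, and then $k_1=k_2=0$.
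\end{Rem}

\subsection{Model, main result}

Fix delays $\tau\in[0,1)^M$. The \emph{slots} of sender $i$ are the intervals $(\tau_i+j,\tau_i+j+1]$, $j\in\mathbb Z$, labeled by $i$. The channel use at position $t\in\mathbb Z$ takes place at time $t/n$, so each slot contains $n$ positions. The endpoints of all slots cut the line into \emph{segments}.

\begin{Def}
An asynchronous code of blocklength $n$ and rate vector $R$ consists of one codebook of $e^{nR_i}$ words from $\iX_i^n$ for each sender, and a decoder. Each slot carries the codeword of a message, and all messages are independent and uniform. The decoder knows $\tau$ and may use the whole output sequence. The error probability is the supremum over the slots of the probability of decoding that slot incorrectly. Its infimum over all codes is $P_e(n,R,\tau)$.
\end{Def}

No synch sequences are sent, so $R$ is the effective rate vector.

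A \emph{pattern} $A$ is a finite set of slots. Let $A(u)\subseteq[M]$ be the set of senders whose slot at time $u$ belongs to $A$, and put $R(A)=\int R(A(u))\,du$. The pattern is \emph{complete} if $A(u)=[M]$ for some $u$.

\begin{Def}
Fix an interior point $R^*$. A \emph{schedule} is a step function $\vP:\mathbb R\to\Pi$ of period $1$. The averages of $V(\vP(u))$ and $V_0(\vP(u))$ over a period are denoted by $V(\vP)$ and $V_0(\vP)$. Put
\[
 F_\vP(A)=\int I_{\vP(u)}(A(u))\,du-R^*(A),\qquad
 \Delta(\vP)=\inf_{A\text{ complete}}F_\vP(A).
\]
The schedule is \emph{admissible} if $F_\vP(A)\ge0$ for all $A$. Finally,
\[
 \Gamma=\sup_{\vP\text{ admissible}}\frac{2\Delta(\vP)}{V(\vP)}.
\]
\end{Def}

If $\Pi=\{P^*\}$ there is only one schedule, and Proposition \ref{PropDelta} below gives its $\Delta$ in closed form.

\begin{Thm}\label{ThmMain}
Assume \eqref{EqStanding}. Let $R_n$ tend to an interior point $R^*$, and let $\delta=\delta_n=C-R_n([M])$ satisfy $n\delta/\log n\to\infty$, where $n$ runs through any increasing sequence. Put
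\[
 \gamma_n=-\frac{\log P_e(n,R_n,\tau)}{n\delta}.
\]
\begin{itemize}
\item[(i)] $\liminf\gamma_n\ge\Gamma$, and $\Gamma>0$ if and only if the delays are not all equal.
\item[(ii)] If $V_0>0$ on $\Pi$, then $\limsup\gamma_n\le\sup_{\vP\text{ admissible}}2\Delta(\vP)/V_0(\vP)$.
\item[(iii)] If $W$ is regular, then $\gamma_n\to\Gamma$.
\end{itemize}
\end{Thm}

\begin{Cor}
Let $W$ be regular and satisfy \eqref{EqStanding}. Let $E(R)$ be the upper or the lower limit of $-\frac1n\log P_e$ for codebook sizes $\lceil e^{nR_i}\rceil$. If $R$ tends to an interior point with $R([M])<C$, then $E(R)/(C-R([M]))\to\Gamma$.
\end{Cor}
\begin{IEEEproof}
Given a sequence of rate vectors, choose for each a blocklength so large that $n\delta/\log n\to\infty$ and $-\frac1n\log P_e$ approximates $E(R)$ within $o(\delta)$ (or exceeds $1$, if $E(R)=\infty$). Apply part (iii).
\end{IEEEproof}

\section{Achieving the Exponent}\label{SecDirect}

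This section proves Theorem \ref{ThmMain}(i).

A segment is \emph{partial} for $A$ if $\emptyset\ne A(u)\ne[M]$ on it, and \emph{full} if $A(u)=[M]$. Let $k(A)$ be the number of partial segments and $l(A)$ the total length of the full ones. Take $\nu$ from Definition \ref{DefInterior}, and let the schedule $\vP_\nu$ share the time of every segment according to $\nu$. Then $F_{\vP_\nu}(A)\ge c\,k(A)$, so $\vP_\nu$ is admissible.

If all delays are equal, $M$ simultaneous slots form a complete pattern with $F_\vP=0$, so $\Gamma=0$ and there is nothing more to prove. Otherwise a full segment is never adjacent to an empty one. Then $k(A)\ge1$ for $A\neq\emptyset$, and $\Gamma>0$.

Fix an admissible $\vP'$ and $0<\eta<1$. Let $\vP$ run a rescaled copy of $\vP'$ on a fraction $1-\eta$ of each segment, and one of $\vP_\nu$ on the rest. For some $c_0>0$,
\begin{equation}\label{EqMix}
 F_\vP(A)\ge(1-\eta)F_{\vP'}(A)+c_0k(A).
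\end{equation}
Draw all codeword symbols independently, the symbol of sender $i$ for position $t$ from the $i$-th factor of $\vP(t/n)$.

\subsection{The decoder}

Put $\beta=\min\{c_0/4,\eta/(2M)\}$ and $T=\lceil6C/(\beta\delta)\rceil+4$. The assumption on $\delta$ gives $T\log T=o(n)$. By periodicity it suffices to decode a slot $\alpha_0=(\tau_i,\tau_i+1]$. The \emph{window} consists of the slots meeting $[-T,T]$, and those contained in $[-T,T]$ are \emph{inner}. A \emph{candidate} assigns message values to the slots of the window, with distinct values for the slots of each sender.

For a candidate with channel inputs $\hat x_t$, and a pattern $A$ of inner slots, put
\[
 J_A=\sum_{t:A(t/n)\ne\emptyset}\log\frac{W(Z_t|\hat x_t)}{W_t(Z_t|\hat x_{t,A(t/n)^c})}.
\]
Here $W_t$ is the conditional output distribution under $\vP(t/n)$, and a term with zero numerator is $-\infty$. The candidate \emph{passes} $A$ if
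\begin{equation}\label{EqTest}
 J_A\ge\theta_A:=nR_n(A)+\beta n+\beta\delta n|A|.
\end{equation}
It is \emph{accepted} if it passes every nonempty pattern of inner slots. The decoder outputs the value at $\alpha_0$ of any accepted candidate.

The true messages fail to form a candidate with probability at most $e^{-cn}$. From now on we condition on true messages that do form one.

\subsection{The true candidate}

For the true candidate the terms of $J_A$ are independent and bounded. Write $k=k(A)$ and $l=l(A)$. We have $|A|\le M(l+k)$ and $R_n(A)=R^*(A)-\delta l+o(1)k$, and rounding the schedule to positions changes $\E J_A$ by $O(|A|)$. So for large $n$, uniformly in $A\ne\emptyset$, \eqref{EqMix} gives
\[
 \E J_A-\theta_A\ge n\big[(1-\eta)F_{\vP'}(A)+c_0k/2+(1-2\eta/3)\delta l\big].
\]
The full segments form at most $k$ runs, hence $\Var J_A\le n[(V(\vP)+o(1))l+Kk]$.

If $A$ is complete, apply the Chernoff bound with $\lambda=2(1-\eta)\delta/V(\vP)$, using $\log\E e^{-\lambda(J_A-\E J_A)}\le\frac12\lambda^2(1+O(\lambda))\Var J_A$. The terms containing $l$ have a nonpositive sum, and we obtain
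\[
 \Pr\{J_A<\theta_A\}\le\exp\{-\lambda n[(1-\eta)\Delta(\vP')+c_0k/3]\}.
\]
If $A$ is not complete, then $J_A$ has $O(nk)$ terms, and Hoeffding's inequality bounds this probability by $e^{-cnk}$.

A pattern is determined by its partial segments, its values on them, and whether each intervening stretch is full or empty. So at most $(KT)^k$ patterns have $k$ partial segments. Since $\lambda n/\log T\to\infty$, the true candidate is rejected with probability at most
\begin{equation}\label{EqTrue}
 \exp\{-(1-\eta)\lambda n\Delta(\vP')\}+e^{-cn}.
\end{equation}

\subsection{False candidates}

Call a value \emph{old} if it is a true message of the same sender in the window, and \emph{new} otherwise. Suppose the codewords assigned to $A$ are independent of each other, of the outputs occurring in $J_A$, and of the other codewords occurring in $J_A$. Then $\E e^{J_A}\le1$, so $A$ is passed with probability at most $e^{-\theta_A}$.

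Let $\mathcal B$ be the event that some candidate passes a one-slot pattern $\{\alpha\}$, where $\alpha$ has a wrong old value and all slots overlapping $\alpha$ have old values. There are polynomially many choices of $\alpha$ and of these values. The wrong codeword is independent of the output during $\alpha$ and of the other senders' codebooks. Hence $\Pr(\mathcal B)\le e^{-cn}$.

Suppose that $\mathcal B$ does not occur and an accepted candidate is wrong at $\alpha_0$. Join two wrong slots if they overlap, and let $B$ be the component of $\alpha_0$. Every inner slot of $B$ equals or overlaps a slot with a new value, and that slot belongs to $B$. Let $A$ be the set of inner slots of $B$ with new values. Then $A\ne\emptyset$.

If $B$ contains a slot that is not inner, then $B$ covers $[2,T-2]$ or $[-T+2,0]$. Every point of that interval is within distance $1$ of a slot of $A$. In this case $|A|\ge(T-4)/3$, and so $\beta\delta|A|\ge2C$.

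The sum $J_A$ depends on the candidate only through $B$ and the values on $B$. The set $B$, its slots with new values, and its old values can be chosen in $(KT)^{KT}=e^{o(n)}$ ways. The values on $A$ can be chosen in at most $e^{nR_n(A)}$ ways. The values on the non-inner slots of $B$, if there are any, can be chosen in at most $e^{2nC}$ ways. Each choice passes $A$ with probability at most $e^{-\theta_A}$, because the values on $A$ are new and a candidate has no repetitions. By \eqref{EqTest} the total probability is at most $e^{-\beta n+o(n)}$.

Together with \eqref{EqTrue}, summed over the $M$ senders, this gives $\liminf\gamma_n\ge2(1-\eta)^2\Delta(\vP')/V(\vP)$. Letting $\eta\to0$ proves part (i).

\section{Proving the Converse}\label{SecConverse}

Fix codes of rates $R_n$ and error probabilities $\varepsilon_n$, along a subsequence on which $-\log\varepsilon_n/(n\delta)$ tends to $\limsup\gamma_n$. We may assume that this limit is positive, so $\varepsilon_n\to0$. Let $X_t=(X_{1t},\dots,X_{Mt})$ be the input at position $t$. Its law $P_t$ is a product distribution and has period $n$ in $t$.

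\subsection{Codebooks near capacity}

\begin{Lem}\label{LemFano}
For every interval of $n$ positions, the inputs $\vX$ and outputs $\vZ$ on it satisfy $\I(\vX\wedge\vZ)=nC-o(n)$. Along a further subsequence there is an admissible schedule $\vP$ such that, on each segment, the averages of $I_{P_t}(S)$ and $V_0(P_t)$ tend to the corresponding averages for $\vP$.
\end{Lem}
\begin{IEEEproof}
Let $m_A$ denote the messages of a pattern $A$ and $\vZ_A$ the outputs during its slots. Given the other messages $m_{A^c}$, the other outputs are independent of $(m_A,\vZ_A)$. Fano's inequality and memorylessness give
\begin{equation}\label{EqFano}
 (1-\varepsilon_n)nR_n(A)-|A|\log2\le\I(m_A\wedge\vZ_A|m_{A^c})\le\sum_tI_{P_t}(A(t/n)).
\end{equation}
Take for $A$ all slots inside the union of $L$ consecutive translates of the given interval. The middle term is then at most $L\I(\vX\wedge\vZ)$. Letting $L\to\infty$ proves the first assertion.

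It follows that the average distance of $P_t$ from $\Pi$ tends to zero. Along a subsequence, the empirical distribution of the $P_t$ on each segment converges to a measure on $\Pi$. By Carath\'eodory's theorem it can be replaced by a finitely supported one with the same averages of $I_P(S)$ and $V_0(P)$. This defines $\vP$, which is admissible by \eqref{EqFano}.
\end{IEEEproof}

Under (b) or (c) put $V_*=V(P^*)$. Otherwise put $V_*=V_0(\vP)$, which is positive under the hypothesis of (ii) and under (a). Parts (ii) and (iii) of the theorem follow once we show that
\begin{equation}\label{EqGoal}
 -\log\varepsilon_n\le\big(2\Delta(\vP)/V_*+o(1)\big)\,n\delta.
\end{equation}

Lemmas \ref{LemWhite}--\ref{LemVar} concern cases (b) and (c). For a random vector $\vX_i\in\iX_i^n$, let $\Sigma_i$ be the covariance matrix of the variables $f_{ia}(X_{it})$, indexed by $(t,a)$. The \emph{defect} of its law is
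\[
 \df(\vX_i)=\frac1n\Big(\sum_t\|P_{X_{it}}-P_i^*\|_1+\|\Sigma_i-\mathrm{Id}\|_*\Big),
\]
where $\|\cdot\|_*$ is the trace norm. The defect is bounded by a constant.

\begin{Lem}\label{LemWhite}
Assume (b) or (c). If $\vX_1,\dots,\vX_M$ are any independent inputs of length $n$ with $\I(\vX\wedge\vZ)=nC-o(n)$, then $\df(\vX_i)\to0$ for each $i$.
\end{Lem}
\begin{IEEEproof}
Since $\Pi=\{P^*\}$, the law of $X_t$ tends to $P^*$ on average over $t$. The \emph{off-diagonal part} of a matrix will mean the entries that belong to two different positions. Passing to it at most doubles the trace norm or the operator norm. It remains to show that the off-diagonal part of $\Sigma_i$ has trace norm $o(n)$.

Let $Q=P^*W$. Then
\[
 \DD(P_\vZ\|Q^n)=\sum_t\E\DD(W(\cdot|X_t)\|Q)-\I(\vX\wedge\vZ)=o(n).
\]
Marton's inequality \cite{Marton} provides a coupling of $\vZ$ with $\vZ'\sim Q^n$ whose expected Hamming distance is at most $(n\DD(P_\vZ\|Q^n)/2)^{1/2}=o(n)$. We realize it on the probability space of $\vX$.

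\emph{Case (b).} Consider arrays of $O(n)$ elements of $L^2$ with total squared norm $O(n)$. Write $u\approx u'$ if their total squared distance is $o(n)$. By the Cauchy--Schwarz inequality for matrices, their Gram matrices then differ by $o(n)$ in trace norm.

Let $u_{tia}=f_{ia}(X_{it})-\E f_{ia}(X_{it})$. A multi-index $\sigma$ will always select \emph{at least two} senders, and one index $a$ for each of them. Let $f_\sigma$ and $u_{t\sigma}$ be the corresponding products of the $f_{ia}$ and of the $u_{tia}$.

Fix $i$. Choose functions $\phi_a$ on $\iZ$, of zero $Q$-mean, with $\langle\phi_a,w_{jb}\rangle=1$ for $(j,b)=(i,a)$ and $0$ otherwise. On the support of $P^*$,
\[
 \E[\phi_a(Z)|X=x]=f_{ia}(x_i)+\sum_\sigma c_{a\sigma}f_\sigma(x).
\]
Put $v_{ta}=\sum_\sigma c_{a\sigma}u_{t\sigma}$ and $r_{ta}=\phi_a(Z_t)-\E[\phi_a(Z_t)|X_t]$. Then
\begin{equation}\label{EqArrays}
 (\phi_a(Z_t'))\approx(\phi_a(Z_t))\approx(u_{tia}+v_{ta}+r_{ta}).
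\end{equation}
Conditional expectation given $\vX_i$ annihilates $v$ and $r$. Therefore $(u_{tia})\approx(u'_{tia})$, where $u'_{tia}=\E[\phi_a(Z'_t)|\vX_i]$. The $u'_{tia}$ are centered functions of $\vX_i$. Their Gram matrix has bounded operator norm, because the $Z'_t$ are independent and conditional expectation is a contraction. This holds for every sender.

Next take $\kappa>0$ and a maximal family of disjoint pairs $\{s,t\}$ for which the law of $(X_s,X_t)$ is at distance more than $\kappa$ from $P^*\times P^*$. By (b) and compactness, each such pair carries mutual information at most $2C-c(\kappa)$. So the family has $o(n)$ members. Letting $\kappa\to0$ slowly, we get a set $\iT_0$ of $n-o(n)$ positions such that $\langle u_{sja},u_{tjb}\rangle\to0$ uniformly for distinct $s,t\in\iT_0$.

Form $v'\approx v$ by putting $v'_{ta}=0$ outside $\iT_0$, and by replacing, in each $u_{t\sigma}$, the factor of the least sender by its primed version. Products involving different sets of senders are orthogonal. For equal sets of senders and distinct $s,t\in\iT_0$, the inner product is $o(1)$ times an entry of the Gram matrix of some $u'$. Hence the squares of the off-diagonal entries of the Gram matrix of $v'$ sum to $o(n)$, and its off-diagonal part has trace norm $o(n)$. The same then holds for $v$.

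The arrays $(u_{tia})$, $v$ and $r$ are mutually orthogonal, so their Gram matrices add. The Gram matrices of $r$ and of $(\phi_a(Z'_t))$ have zero off-diagonal part. The assertion now follows from \eqref{EqArrays}.

\emph{Case (c).} Take $i=1$. Let $(b_{ts})$ be a real matrix with zero diagonal and operator norm at most $1$, and put $L_{jt}=\sum_sb_{ts}(X_{js}-\E X_{js})$. Note that $\sum_t\E L_{jt}^2\le n$. By the duality of the trace norm and the operator norm, it suffices to prove
\begin{equation}\label{EqAdderGoal}
 \sum_t|\Cov(X_{1t},L_{1t})|=o(n).
\end{equation}

Let $Y_t=\sum_jX_{jt}$. As the rows of $W_0$ are independent, there is a real linear map $g\mapsto\hat g$ with $\hat1=1$ and $\E[\hat g(Z_t)|\vX]=g(Y_t)$. Extend it to complex $g$, and let $\phi$ be the image of $g(y)=y$. For fixed real $\xi$, the image of $e^{\im\xi b_{ts}y}$ has the form $e^{\im\xi b_{ts}\phi(z)}(1+O(b_{ts}^2))$. Let $\Theta_t(\mathbf z)$ be the product over $s$ of these functions, evaluated at $z_s$. It is bounded, does not depend on $z_t$, and satisfies
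\[
 |\Theta_t(\vZ)-\Theta_t(\vZ')|\le K\Big|\sum_sb_{ts}\big(\phi(Z_s)-\phi(Z_s')\big)\Big|+K\sum_sb_{ts}^2\,1\{Z_s\ne Z_s'\}.
\]
The expectations of the right side sum to $o(n)$ over $t$, and $Z'_t$ is independent of $\Theta_t(\vZ')$. Thus $\sum_t|\Cov(\hat g(Z_t),\Theta_t(\vZ))|=o(n)$. Conditioning on $\vX$, this becomes
\begin{equation}\label{EqAdderInd}
 \sum_t\big|\Cov\big(g(Y_t),e^{\im\xi\sum_jL_{jt}}\big)\big|=o(n).
\end{equation}

Suppose \eqref{EqAdderGoal} fails. Along a subsequence, a positive fraction of the positions have $|\Cov(X_{1t},L_{1t})|\ge c$ and $\E L_{jt}^2\le K$ for all $j$. Choose one of them for each $n$ so that the summand of \eqref{EqAdderInd} tends to zero for all $g$ and all rational $\xi$. A weak limit gives independent pairs $(X_j,L_j)$ with finite variances, such that $\Cov(X_1,L_1)\ne0$ while $\sum X_j$ is independent of $\sum L_j$.

Put $a_{jx}(\xi)=\E[e^{\im\xi L_j}1\{X_j=x\}]$. As polynomials in $y$,
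\[
 \prod_j\big(a_{j0}(\xi)+a_{j1}(\xi)y\big)=\E e^{\im\xi\sum L_j}\cdot\E y^{\sum X_j}.
\]
For small $\xi$, the continuous function $-a_{10}/a_{11}$ therefore takes values among the roots of a fixed nonzero polynomial, so it is constant. Hence $a_{11}(\xi)=\E X_1\cdot\E e^{\im\xi L_1}$. Differentiating at $0$ gives $\Cov(X_1,L_1)=0$, a contradiction.
\end{IEEEproof}

The defect of a distribution on the messages of a sender will mean the defect of the resulting random codeword. It stays small when a little information about the message is revealed.

\begin{Lem}\label{LemRobust}
Assume (b) or (c). For each $\beta>0$ there is $\kappa>0$ with the following property for large $n$. If $\mu$ is a random distribution on the messages of one sender, $\E\mu$ is uniform and $\E\DD(\mu\|\E\mu)\le\kappa n$, then $\E\df(\mu)\le\beta$.
\end{Lem}
\begin{IEEEproof}
Draw the message of one slot from $\mu$, and let the other senders transmit as usual, independently. On that slot, Lemma \ref{LemFano} gives
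\[
 \I(\vX\wedge\vZ|\mu)\ge\I(\vX\wedge\vZ)-\kappa n\ge n(C-2\kappa).
\]
For each value of $\mu$ the inputs are independent, so their information is at most $nC$. Hence it is at least $n(C-\sqrt{2\kappa})$ with probability at least $1-\sqrt{2\kappa}$. By Lemma \ref{LemWhite}, on this event the defect is at most $\beta/2$ if $\kappa$ is small and $n$ is large. Elsewhere it is bounded.
\end{IEEEproof}

\subsection{Correlating the senders}

We first choose reference output distributions $Q_t$. Let $2c_1$ be the minimum of $PW(z)$ over $P\in\Pi$ and $z$. If $\min_zP_tW(z)\ge c_1$, put $Q_t=P_tW$. Otherwise $I_{P_t}([M])\le C-c_2$ for a constant $c_2>0$, by compactness. In that case let $Q_t$ be the mixture of $P_tW$, with weight $e^{-c_2}$, and the uniform distribution. The variables
\[
 \imath_t=\log\frac{W(Z_t|X_t)}{Q_t(Z_t)}
\]
are uniformly bounded and satisfy $\E\imath_t\le C$. Let $d_t(x)$ and $v_t(x)$ be their conditional mean and variance given $X_t=x$.

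Let $\iT$ be an interval of $N'=\ell n$ positions. Let $m$ be the tuple of messages of the slots meeting $\iT$, and put $H(m)=\sum_{t\in\iT}d_t(X_t)$. For a product distribution $\pi$ of these messages, let $H_\pi$ be the component of $H$ in $L^2(\pi)$ orthogonal to all functions of a single message. Explicitly, with expectations under $\pi$,
\begin{equation}\label{EqHpi}
 H_\pi=\sum_{t\in\iT}h_t(X_t),\qquad h_t(x)=d_t(x)-\sum_i\E[d_t(X_t)|X_{it}=x_i]+(M-1)\E d_t(X_t).
\end{equation}

\begin{Lem}\label{LemVar}
Assume (b) or (c), and put $U=V(P^*)-V_0(P^*)$. If the factors of $\pi$ have average defect $\beta$, then
\[
 \|H_\pi\|^2\ge N'\big(U-K\sqrt\beta-o(1)\big),
\]
where $K$ depends only on $W$, and $o(1)$ is uniform in $\pi$ and $\ell$.
\end{Lem}
\begin{IEEEproof}
Let $d(x)=\DD(W(\cdot|x)\|P^*W)$. Optimality of $P_i^*$ gives $\E[d(X)|X_i]=C$ under $P^*$. Hence, with the multi-indices of Lemma \ref{LemWhite}, $d=C+\sum_\sigma c_\sigma f_\sigma$ on the support of $P^*$, and $\sum c_\sigma^2=U$. Also $\max_x|d_t(x)-d(x)|\to0$ on average over a period.

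For each slot let $u_{tia}$ be the variables $f_{ia}(X_{it})$, centered under $\pi$, and let $\Sigma$ be their Gram matrix. Enlarge the $L^2$ space of this slot if necessary. Polar decomposition then gives orthonormal vectors $e_{tia}$, orthogonal to the constant $1$, with
\[
 \sum_{t,a}\|u_{tia}-e_{tia}\|^2=\operatorname{tr}(\Sigma^{1/2}-\mathrm{Id})^2\le\|\Sigma-\mathrm{Id}\|_*.
\]
The tensor product of the enlarged spaces contains $L^2(\pi)$. Let $e_{t\sigma}$ be the tensor product of the $e_{tia}$ selected by $\sigma$, with $1$ in all other slots. These vectors are orthonormal. Put $\Phi=\sum_{t\in\iT}\sum_\sigma c_\sigma e_{t\sigma}$. Then $\|\Phi\|^2=N'U$ and $\langle H_\pi,\Phi\rangle=\langle H,\Phi\rangle$.

Let $g$ be an elementary tensor whose factors are $1$ outside the $M$ slots containing a given position. We claim that
\begin{equation}\label{EqTensor}
 |\langle g,\Phi\rangle|\le K\|g\|.
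\end{equation}
Indeed, fix $\sigma$ and two of its senders $i,j$, with indices $a,b$. Only positions $s$ lying in the given slots of both senders contribute. By the Cauchy--Schwarz and Bessel inequalities, $\sum_s|\langle g_i,e_{sia}\rangle\langle g_j,e_{sjb}\rangle|\le\|g_i\|\|g_j\|$. Each remaining factor contributes at most its norm.

Now write $d_t(X_t)=C+\sum_\sigma c_\sigma u_{t\sigma}+\rho_t(X_t)$. If $q_t$ is the law of $X_t$ under $\pi$, then
\[
 \|\rho_t(X_t)\|\le\max_x|d_t(x)-d(x)|+K\|q_t-P^*\|_1^{1/2}.
\]
The function $\rho_t(X_t)$ is a sum of $|\iX|$ orthogonal elementary tensors. The difference $u_{t\sigma}-e_{t\sigma}$ telescopes into at most $M$ elementary tensors, of norms at most $K\|u_{tia}-e_{tia}\|$. Apply \eqref{EqTensor} to all of them, sum over $t$, and use the Cauchy--Schwarz inequality. This gives $\langle H,\Phi\rangle\ge N'(U-K\sqrt\beta-o(1))$. Finally, $\|H_\pi\|^2\ge2\langle H_\pi,\Phi\rangle-\|\Phi\|^2$.
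\end{IEEEproof}

Let each position of the slots meeting $\iT$ be \emph{pinned} independently with probability $p$. Let $\omega$ record the pinned positions and the inputs $X_t$ there. Each revealed symbol constrains one message only, so the messages remain independent given $\omega$. The pins serve only the analysis, and the decoder does not see them. Put
\begin{equation}\label{EqZeta}
 \zeta=\sum_{t\in\iT}\big(\imath_t-\E[\imath_t|\omega]\big),\qquad
 \Lambda(\lambda)=\log\E[e^{-\lambda\zeta}|\omega].
\end{equation}

\begin{Lem}\label{LemTilt}
For each $\eta>0$ there is $p>0$ such that, whenever $\lambda\to0$ and $\lambda N'\to\infty$,
\[
 \E\Lambda(\lambda)\ge(1-\eta)V_*\lambda^2N'/2\qquad\text{for large }n.
\]
\end{Lem}
\begin{IEEEproof}
Let $\pi_0$ be the law of $m$ given $\omega$, and write $\pi(g)$ for the mean of $g$ under $\pi$. Given $m$, the $\imath_t$ are independent and bounded. Expand their log moment generating functions and use $\log\pi_0(e^g)\ge\tilde\pi(g)-\DD(\tilde\pi\|\pi_0)$. For any distribution $\tilde\pi$ this gives
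\begin{equation}\label{EqGibbs}
 \Lambda(\lambda)\ge\lambda\big(\pi_0(H)-\tilde\pi(H)\big)-\DD(\tilde\pi\|\pi_0)+\frac{\lambda^2}2\tilde\pi\Big(\sum_{t\in\iT}v_t(X_t)\Big)-K\lambda^3N'.
\end{equation}
The choice $\tilde\pi=\pi_0$ and Lemma \ref{LemFano} prove the assertion when $V_*=V_0(\vP)$. Assume from now on (b) or (c).

\emph{The construction.} Fix $\theta>0$ such that $\theta|h_t|\le1/2$ in \eqref{EqHpi} for every $\pi$, and let $k=\lfloor\lambda N'/\theta\rfloor$. We define random product distributions $\pi_1,\dots,\pi_k$. Given $\pi_j$, compute from it the law $q_t$ of $X_t$ and the function $h_t$. Choose $t\in\iT$ uniformly, choose $x$ with probability $q_t(x)(1-\theta h_t(x))$, and let $\pi_{j+1}$ be $\pi_j$ conditioned on $X_t=x$. Averaging over this step,
\begin{equation}\label{EqStep}
 \E[\pi_{j+1}(m)\,|\,\text{past}]=\pi_j(m)\big(1-\theta H_{\pi_j}(m)/N'\big).
\end{equation}
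We take $\tilde\pi=\E[\pi_k|\omega]$.

Since $H_{\pi_j}$ is orthogonal to functions of one message, \eqref{EqStep} shows that each factor of $\pi_j$ is a martingale in $j$. In particular its overall mean is uniform. Also, $q_t(1-\theta h_t)$ has the same one-sender marginals as $q_t$. So each conditioning inside a slot lowers the expected entropy of its factor by at most $\log|\iX|$. The expected number of conditionings in a slot, including the pins of $\omega$, is at most $(p+\lambda/\theta)n$. Given $\beta>0$, Lemma \ref{LemRobust} therefore lets us choose $p$ so that all factors of all $\pi_j$ have expected defect at most $\beta$.

\emph{The gain.} Put $a_j=\E\pi_j(H)$. By \eqref{EqStep} and Lemma \ref{LemVar},
\begin{equation}\label{EqGain}
 a_j-a_{j+1}=\frac\theta{N'}\E\|H_{\pi_j}\|^2\ge\theta\big(U-K\sqrt\beta-o(1)\big).
\end{equation}
The equality also shows that $a_j$ is nonincreasing.

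\emph{The cost.} Given $\omega$, compare two joint laws of $m$ and the $k$ choices $(t,x)$. In the first, the choices are made as above and $m$ is then drawn from $\pi_k$. In the second, $m$ is drawn from $\pi_0$, and step $j$ chooses $t$ with probability
\[
 \frac{1-\theta h_t(X_t(m))}{N'-\theta H_{\pi_j}(m)}
\]
and takes $x=X_t(m)$. The laws of $m$ are $\tilde\pi$ and $\pi_0$, respectively. The factors $q_t(x)$ in the first law cancel against the normalizations in $\pi_k$. So the likelihood ratio of the first law to the second is $\prod_{j<k}(1-\theta H_{\pi_j}(m)/N')$.

Under the first law, given $\omega$ and the first $j$ choices, each single message has its $\pi_j$-distribution, by the martingale property. Moreover $H-H_{\pi_j}$ is a sum of functions of single messages, with $\pi_j$-mean $\pi_j(H)$. Hence the overall mean of $H_{\pi_j}(m)$ is $a_k-a_j$. Data processing and $\log(1+y)\le y$ now give
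\begin{equation}\label{EqCost}
 \E\DD(\tilde\pi\|\pi_0)\le\frac\theta{N'}\sum_{j<k}(a_j-a_k).
\end{equation}

Since $\lambda\ge\theta k/N'$ and $k\to\infty$, \eqref{EqGain} and \eqref{EqCost} imply
\[
 \lambda(a_0-a_k)-\E\DD(\tilde\pi\|\pi_0)\ge\frac\theta{N'}\sum_{j<k}(a_0-a_j)\ge\frac{\lambda^2N'}2\big(U-K\sqrt\beta-o(1)\big).
\]
The bound on the defects of $\pi_k$ also gives $\E\tilde\pi(\sum v_t)\ge N'(V_0(P^*)-K\beta-o(1))$. Substitute both estimates in \eqref{EqGibbs} and take $\beta$ small.
\end{IEEEproof}

\subsection{The dominant error pattern}

We now prove \eqref{EqGoal}. Fix a small $\eta>0$, take $p$ from Lemma \ref{LemTilt}, and put
\[
 B=\Delta(\vP)+5\eta,\qquad L=\lfloor B/\delta\rfloor,\qquad N=Ln.
\]

\emph{Step 1: the pattern.} Take a complete pattern $A_0$ with $F_\vP(A_0)\le\Delta(\vP)+\eta$. Cut it at a time when all senders belong to it, move the later part by $L$, and fill the space with all slots. Call the result $A$. It consists of a full \emph{stretch} of $N$ positions and of $O(n)$ \emph{end positions}, and $R_n(A)=R_n(A_0)+L(C-\delta)$. Put
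\[
 J=\sum_{\text{stretch}}\imath_t+\sum_{\text{ends}}\log\frac{W(Z_t|X_t)}{W_t(Z_t|X_{t,A(t/n)^c})},
\]
where $W_t$ is now the conditional output distribution under $P_t$. By Lemma \ref{LemFano} and $\E\imath_t\le C$, for large $n$,
\begin{equation}\label{EqMean}
 \E J-nR_n(A)\le n(\Delta(\vP)+2\eta)+N\delta\le n(2B-3\eta).
\end{equation}

Fix the messages and outputs outside $A$. Then $J$ is the log likelihood ratio of $\vZ_A$ given $m_A$ against a distribution that does not depend on $m_A$. The decoding sets of the $e^{nR_n(A)}$ values of $m_A$ are disjoint. So, as in \cite{VH}, the probability that $J\le nR_n(A)-\eta n$ and $m_A$ is decoded correctly is at most $e^{-\eta n}$. Therefore
\begin{equation}\label{EqVH}
 |A|\varepsilon_n\ge\Pr\{J\le nR_n(A)-\eta n\}-e^{-\eta n}.
\end{equation}

\emph{Step 2: splitting the stretch.} Pin each position of the stretch with probability $p$. Let $\omega$ record these pins and, in addition, all $(X_t,Z_t)$ at the end positions. The messages are still independent given $\omega$.

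Let $G=\lceil K_1\log(1/\delta)\rceil$, with $K_1$ to be chosen below. In the stretch take $G$ intervals of a common length $N'=\ell n$, at distance at least $2n$ from each other and from the ends, leaving only $O(Gn)$ positions uncovered. Define $\zeta_g$ and $\Lambda_g$ by \eqref{EqZeta} for the $g$-th interval, and $\zeta_0$ for the uncovered positions. Then
\begin{equation}\label{EqSplit}
 J=\E[J|\omega]+\zeta_0+\sum_{g=1}^G\zeta_g.
\end{equation}
The pair $(\zeta_g,\Lambda_g)$ depends only on the messages and the noise of its interval, and on the pin locations within distance $n$ of it. Thus these pairs are independent, and Lemma \ref{LemTilt} applies to each. The variables $\zeta_1,\dots,\zeta_G$ are also independent given $\omega$.

For any set $\iT$ of positions in the stretch, the variable $\zeta$ of \eqref{EqZeta} equals $Y-\E[Y|\omega]$, where
\[
 Y=\sum_{t\in\iT}\big(\imath_t-p^{-1}1\{t\text{ pinned}\}\,d_t(X_t)\big).
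\]
Given the messages, these summands are independent, centered and bounded. Hoeffding's lemma, with the inequalities of Cauchy--Schwarz and Jensen, gives
\begin{equation}\label{EqSubG}
 \E e^{s\zeta}\le e^{K_2s^2|\iT|}\qquad(s\in\mathbb R),
\end{equation}
where $K_2$ depends only on $p$ and $W$. In particular,
\begin{equation}\label{EqGap}
 \Pr\{\zeta_0>\eta n\}\le e^{-cn/G}.
\end{equation}
Note that $n\delta/G\to\infty$ and $\delta G\to0$.

\emph{Step 3: good values of $\omega$.} Put $\bar\Lambda=\sum_{g=1}^G\Lambda_g$ and $\lambda_1=8\delta/V_*$. We claim that with probability at least $c\delta$ all of the following hold:
\begin{align}
 &\E[J|\omega]\le\E J+\eta n,\label{EqGood1}\\
 &\bar\Lambda(\lambda)\ge V_*\lambda^2N/2-K_0\eta\delta^2N\qquad(0\le\lambda\le\lambda_1),\label{EqGood2}\\
 &\E\Big[\exp\Big(\frac{c_3}{N'}\sum_{g=1}^G\zeta_g^2\Big)\Big|\,\omega\Big]\le2^G\delta^{-2}.\label{EqGood3}
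\end{align}
Here $K_0$ depends only on $V_*$, and $c_3>0$ only on $K_2$.

Since $J\ge-KN$ and $\E J\le KN$, Markov's inequality shows that \eqref{EqGood1} has probability at least $\eta n/(2KN+\eta n)\ge c\delta$.

For \eqref{EqGood2}, first let $\lambda\le\lambda_1$ be a positive integer multiple of $\eta\delta$. Then $\lambda^2N'\to\infty$. We have $\Lambda_g(\lambda)\ge0$ by Jensen's inequality, and $\Pr\{\Lambda_g(\lambda)>K_2\lambda^2N'+y\}\le e^{-y}$ by \eqref{EqSubG}. So truncation at $2K_2\lambda^2N'$ changes the mean of $\Lambda_g(\lambda)$ by $o(1)$. Lemma \ref{LemTilt} and Hoeffding's inequality give
\[
 \Pr\big\{\bar\Lambda(\lambda)<(1-2\eta)V_*\lambda^2GN'/2\big\}\le e^{-c_4G},
\]
where $c_4$ does not depend on $K_1$. Take $K_1=2/c_4$, so that the right side is at most $\delta^2$. The number of such $\lambda$ is bounded, $GN'/N\to1$, and $\bar\Lambda$ is nondecreasing on $[0,\infty)$. Hence \eqref{EqGood2} fails with probability $O(\delta^2)$.

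Finally, \eqref{EqSubG} gives $\E\exp(c_3\zeta_g^2/N')\le2$ for small $c_3$. By independence and Markov's inequality, \eqref{EqGood3} fails with probability at most $\delta^2$. This proves the claim.

\emph{Step 4: tilting.} Fix $\omega$ satisfying \eqref{EqGood1}--\eqref{EqGood3}. The function $\bar\Lambda$ is convex, with $\bar\Lambda(0)=\bar\Lambda'(0)=0$. For small $\eta$, \eqref{EqGood2} gives $\bar\Lambda'(\lambda_1)\ge\bar\Lambda(\lambda_1)/\lambda_1\ge3\delta N$. Choose $\lambda\in(0,\lambda_1)$ with $\bar\Lambda'(\lambda)=(2+\eta)\delta N$, and tilt the conditional law given $\omega$ by $\exp(-\lambda\sum_{g\ge1}\zeta_g)$. By \eqref{EqGood2}, the divergence of the tilted law from the conditional one is
\[
 D=\lambda\bar\Lambda'(\lambda)-\bar\Lambda(\lambda)\le\bar D:=\Big(\frac{(2+\eta)^2}{2V_*}+K_0\eta\Big)Bn\delta.
\]

Under the tilted law the $\zeta_g$ are independent, and their sum has mean $-(2+\eta)Bn+o(n)$. Its variance is at most the tilted mean of $\sum\zeta_g^2$. By \eqref{EqGood3} and the variational inequality used for \eqref{EqGibbs}, this is at most
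\[
 \frac{N'}{c_3}\big(D+G\log2+2\log(1/\delta)\big)=O(N'n\delta)=O(n^2/G)=o(n^2).
\]
So the event $\sum_{g\ge1}\zeta_g\le-2Bn$ has tilted probability $1-o(1)$. By data processing, its probability given $\omega$ is at least $\exp\{-(1+o(1))\bar D\}$, uniformly over the good values of $\omega$.

If this event occurs, $\omega$ is good and $\zeta_0\le\eta n$, then \eqref{EqMean}, \eqref{EqSplit} and \eqref{EqGood1} give $J\le nR_n(A)-\eta n$. Hence \eqref{EqVH} and \eqref{EqGap} yield
\[
 |A|\varepsilon_n\ge c\delta\,e^{-(1+o(1))\bar D}-e^{-cn/G}-e^{-\eta n}.
\]
The last two terms are negligible because $\delta G\to0$. Also $|A|=O(1/\delta)$ and $\log(1/\delta)=o(n\delta)$. Thus $-\log\varepsilon_n\le(1+o(1))\bar D$. Letting $\eta\to0$ proves \eqref{EqGoal} and completes the proof of Theorem \ref{ThmMain}.

\section{Evaluating the Exponent}\label{SecEval}

\subsection{Delays and the dominant face}

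Let $\nu$ be as in Definition \ref{DefInterior}, and let $\vP_\nu$ be the schedule of Section \ref{SecDirect}. The corresponding dominant face is
\[
 \mathcal F=\{r\in\mathbb R^M:\ r([M])=C,\ r(S)\le I_\nu(S)\text{ for all }S\}.
\]
Put $\psi(b)=\max_{r\in\mathcal F}\langle r-R^*,b\rangle$. This function is sublinear, and it does not change when a constant is added to all coordinates of $b$.

\begin{Prop}\label{PropDelta}
\[
 \Delta(\vP_\nu)=\min_{b\in\tau+\mathbb Z^M}\psi(b)+\min_{b\in\tau+\mathbb Z^M}\psi(-b).
\]
If $\Pi=\{P^*\}$, then $\Gamma$ equals $2/V(P^*)$ times this quantity.
\end{Prop}
\begin{IEEEproof}
As the inputs are independent, $I_\nu$ is submodular. By Edmonds' greedy algorithm \cite{Edmonds}, $\psi(1_S)=I_\nu(S)-R^*(S)$, and $\psi(b)=\int_0^\infty\psi(1_{\{i:b_i>u\}})\,du$ for $b\ge0$. In particular $\psi(b)\ge c(\max b_i-\min b_i)$, so the minima exist. Moreover $F_{\vP_\nu}(A)=\int\psi(1_{A(u)})\,du$.

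Let $A(u_0)=[M]$. The time that sender $i$ spends in $A$ after $u_0$ is congruent to $\tau_i-u_0$ modulo $1$, and the time before $u_0$ is congruent to $u_0-\tau_i$. Sublinearity, applied on the two half-lines, gives the lower bound. For equality take minimizers $b$ and $b'$ of the two terms, and shift them by integer constants so that $b'_i<0<b_i$ for all $i$. The pattern in which sender $i$ occupies $(b'_i,b_i]$ has $F_{\vP_\nu}=\psi(b)+\psi(-b')$.
\end{IEEEproof}

\subsection{Two senders}

Let $\tau=(0,d)$ and $s_i=I_\nu(\{i\})-R_i^*$. Then $\psi(b)=s_1|b_1-b_2|^++s_2|b_2-b_1|^+$, and Proposition \ref{PropDelta} gives
\begin{equation}\label{EqTwo}
 \Delta(\vP_\nu)=\min\{s_1,\ s_2,\ d(s_1+s_2),\ (1-d)(s_1+s_2)\}.
\end{equation}
For a regular channel with a unique optimal input, a shift by half a block is therefore optimal to first order at every interior point, and gives $\Gamma=2\min(s_1,s_2)/V(P^*)$.

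\emph{The binary adder channel.} Let $Z=X_1+X_2$ and $a_i=\E(-1)^{X_i}$. The divergence of the output from $(\frac14,\frac12,\frac14)$ is at least $(a_1+a_2)^2/4$, by Hoeffding's lemma and the variational inequality. So the output entropy is at most $\frac12(3+a_1a_2)\log2-(a_1+a_2)^2/4$. Uniform inputs are therefore uniquely optimal, and (c) holds. At equal rates $s_1=s_2=\frac14\log2$ and $V=\frac14\log^22$. Thus for $d=1/2$ and a gap of $\delta'$ bits, in the regime of Theorem \ref{ThmMain}, the least error probability is $e^{-(2+o(1))n\delta'}$.

\emph{XOR followed by a Z-channel.} For the channel of \cite{CFK,Farkas}, independent inputs can produce any distribution of $X_1\oplus X_2$. So (a) holds, and $V(P)$ equals the dispersion $V$ of the Z-channel for every $P\in\Pi$. Put
\[
 I^*=\max_{P\in\Pi}\I(X_1\wedge X_2|Z)=\max_{P\in\Pi}\big(I_P(\{1\})+I_P(\{2\})-C\big)>0.
\]
For any schedule and $0<d<1$, the two kinds of patterns made of two overlapping slots have values of $F_\vP$ summing to at most $I^*$. Hence $\Delta(\vP)\le I^*/2$. At equal rates, let $\nu$ be uniform on a maximizing $P$ and its mirror image. Then $s_1=s_2=I^*/2$. By \eqref{EqTwo}, the largest slope over all delays is $\Gamma=I^*/V$, and it is attained at $d=1/2$.

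\subsection{Virtual senders and trellis codes}

Let $W_0$ be a single user channel with no unreachable output and with dispersion $V>0$. Suppose that its capacity achieving input is unique and has rational probabilities. Choose a finite abelian group and a map $g$ that takes the uniform distribution on it to that input. Following \cite{Farkas}, form the virtual MAC
\[
 W(z|x)=W_0\big(z\,|\,g(x_1+\dots+x_M)\big).
\]

\begin{Cor}
For this MAC every positive $R^*$ with $R^*([M])=C$ is an interior point, and
\[
 \max_\tau\Gamma=\frac2V\big(C-\max_iR_i^*\big).
\]
The maximum is attained by $\tau_i=(R_1^*+\dots+R_i^*)/C$ modulo $1$.
\end{Cor}
\begin{IEEEproof}
Condition (a) holds, with $V(P)=V$ on $\Pi$. Uniform inputs give $I_P(S)=C$ for all $S\ne\emptyset$, which is the largest possible value. So $R^*$ is interior, the constant uniform schedule is optimal, and $\psi(b)=C\max_ib_i-\langle R^*,b\rangle$.

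Let $\varphi(u)=\sum_iR_i^*\{u-\tau_i\}$, where braces denote the fractional part. The two minima in Proposition \ref{PropDelta} are $\inf\varphi$ and $C-\sup\varphi$. The function $\varphi$ jumps by at least $R_i^*$ at $\tau_i$, so $\sup\varphi-\inf\varphi\ge\max_iR_i^*$. For the stated delays, $\varphi$ rises by $R_i^*$ between $\tau_{i-1}$ and $\tau_i$ and then falls back, so equality holds.
\end{IEEEproof}

For equal rates and $n=Mk$, these senders form a trellis code of memory $a=M-1$, branch length $k$ and period $M$. Theorem \ref{ThmMain} gives $-\log P_e\sim ka\cdot2C\delta/V$. Forney's exponent \cite{Forney} is $kaE_0(\rho)$, where $E_0$ is Gallager's function and $E_0(\rho)=\rho(C-\delta)$. Since $E_0(\rho)=\rho C-\rho^2V/2+O(\rho^3)$, the two agree to first order in $\delta$. Thus near capacity the construction proposed in \cite{Farkas} attains the slope of Forney's exponent for every memory, and no choice of codebooks or delays gives a larger slope.

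\section{Outlook}

For channels that are not regular, the bounds in Theorem \ref{ThmMain}(i) and (ii) differ by a factor of at most $\max_{P\in\Pi}V(P)/V_0(P)$, and the true constant is not determined here. Points on the boundary of the sum capacity face are not covered, and the converse assumes one codebook per sender.

At a fixed positive gap, only the leading term of the reliability function is obtained. At the other extreme, the proofs need $n\delta/\log n\to\infty$. It would be interesting to know the error probability when the gap is of order $(\log n)/n$, and how the exponent changes when the decoding window is much shorter than $1/\delta$ blocks.

\end{document}
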